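# On the Number of Measurements Needed for Recovery by Projections onto a Non-Convex Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many solvers for linear inverse problems access the prior only by projecting onto a set of admissible signals. Let $w$ be the Gaussian width of the tangent cone of this set at the unknown signal in $\mathbb R^n$. For convex sets, about $w^2$ Gaussian measurements suffice. We determine the corresponding threshold for arbitrary closed sets, in the worst case over sets of width at most $w$. For noiseless measurements and exact projections, as $w\to\infty$ with $w^2/n$ tending to a limit below one, it equals $2w^2-w^4/n$ to first order. Above the threshold, any fixed accuracy is reached with a number of projections that grows arbitrarily slowly. Below it, every algorithm needs exponentially many projections in $w^2$, even if it chooses the measurements adaptively. We also show that projected gradient descent (PGD) on the back-projection objective, with a long step and a relaxed update, converges globally and linearly with slightly more than $2w^2$ random measurements, and tolerates noise and inexact projections. This simple iteration is therefore optimal when $w^2=o(n)$.

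## 1. Introduction

In a linear inverse problem, a signal $x_*\in\mathbb R^n$ has to be estimated from
$$y=Ax_*+e,\tag{1.1}$$
where $A$ is an $m\times n$ matrix of rank $m\le n$ and $e$ is noise. The missing information comes from a prior, which we take to be a closed set $\mathcal K$ containing $x_*$. Useful priors are often non-convex. Examples are sparse vectors, the codebook of a compression scheme, and the range of a generative network. Frequently, a solver can use such a set only through a routine that computes the projection $\mathcal P_{\mathcal K}$.

The standard method in this situation is projected gradient descent (PGD),
$$x_{t+1}=\mathcal P_{\mathcal K}\big(x_t+\mu W(y-Ax_t)\big).\tag{1.2}$$
The choice $W=A^T$ corresponds to the least squares (LS) objective. The choice $W=A^\dagger=A^T(AA^T)^{-1}$ corresponds to the back-projection (BP) objective $\frac12\|A^\dagger(y-Ax)\|^2$.

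Tirer and Giryes [21] compared the two choices, extending an analysis of Oymak, Recht and Soltanolkotabi [15]. Without noise, each iteration multiplies the error by at most $\kappa\rho$, where
$$\rho=\max_{u,v\in\mathcal C\cap\mathbb B^n}u^T(I-\mu WA)v.\tag{1.3}$$
Here $\mathcal C$ is the tangent cone of $\mathcal K$ at $x_*$ and $\mathbb B^n$ is the unit ball. The constant $\kappa$ is $1$ for convex priors and $2$ otherwise. They showed that the resulting bound favors BP at the customary step-sizes, and they observed faster convergence of BP also with a generative prior.

The factor $\kappa=2$ has a large effect. Let $w$ be the Gaussian width of $\mathcal C\cap\mathbb B^n$. For any prior, about $w^2$ noiseless Gaussian measurements determine $x_*$ [10]. For convex priors this is the known phase transition [1, 6], and PGD attains it [15]. For general closed sets, the best guarantee in terms of $w$ that we know of requires about $32w^2$ measurements [15].

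Other analyses of non-convex PGD rely on two-sided, restricted-isometry type estimates [2, 3, 17, 22]. State evolution predicts thresholds for message passing with a given denoiser [14], but its standard proofs need Lipschitz denoisers, and non-convex projections are discontinuous. On the negative side, posterior sampling is known to be hard for some priors that are easy to sample [12]. None of these works tells us whether non-convexity really costs measurements, or how many.

**Contribution.** We answer this question for algorithms that access the prior through its projection. In the worst case over priors of width at most $w$, the asymptotic threshold for noiseless recovery is
$$m_\star=2w^2-\frac{w^4}{n},\qquad\text{equivalently}\qquad 1-\frac{m_\star}{n}=\Big(1-\frac{w^2}{n}\Big)^2 .\tag{1.4}$$
This is Corollary 4.3, which rests on three results.

- A relaxed form of PGD converges linearly from every feasible starting point, for every closed $\mathcal K$, under a condition on the null space of $A$ alone (Theorem 3.1). For a uniformly random null space, slightly more than $2w^2$ measurements suffice. With BP, the rate is then independent of the dimensions and of the singular values of $A$ (Theorem 3.2).
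- If $w$ is large and $m\le(1-\varepsilon)m_\star$, then for every algorithm that uses at most $e^{cw^2}$ projections there is a prior on which it does essentially no better than $A^\dagger y$ (Theorem 4.1).
- If $m$ and $w^2$ are proportional to $n$, an algorithm built from back-projections, averaged projections and injected noise succeeds in the noiseless case everywhere above the curve (1.4) (Theorem 4.2).

Thus, for $1\ll w^2\ll n$, non-convexity costs exactly a factor of two. Between $w^2$ and $m_\star$ the measurements determine the signal, but finding it may take exponentially many projections. The lower bound concerns black-box access, and a particular prior with known structure can be easier.

## 2. Preliminaries

We use $\|\cdot\|$ for the Euclidean and spectral norms, and set $P_A=A^\dagger A$ and $Q_A=I-P_A$. The map $\mathcal P_{\mathcal K}$ returns a nearest point of $\mathcal K$, with ties broken by an arbitrary fixed measurable rule. For a random vector $X$, we write $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$.

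**Definition 2.1.** The *tangent cone* $\mathcal C$ is the closure of $\{\lambda(x-x_*):\lambda\ge0,\ x\in\mathcal K\}$. It need not be convex. We set
$$\mathcal B=\operatorname{conv}(\mathcal C\cap\mathbb B^n),\qquad w(\mathcal K,x_*)=\mathbb E\max_{u\in\mathcal B}\langle g,u\rangle,\quad g\sim\mathcal N(0,I_n),$$
and call $w(\mathcal K,x_*)$ the *width* of the prior. Taking the convex hull does not change this maximum.

**Definition 2.2.** A *projection algorithm* is a possibly randomized procedure that sees $x_*$ only through linear measurements, and sees $\mathcal K$ only through queries $z\mapsto\mathcal P_{\mathcal K}(z)$. It may know a bound on the width, and its other computations are unrestricted.

We say that $A$ has a *uniform null space* if $\ker A$ is uniformly distributed among subspaces of dimension $n-m$. Gaussian matrices have this property. So does any full row-rank matrix, however badly conditioned, after multiplication on the right by a Haar orthogonal matrix. As in [15], the pair $(\mathcal K,x_*)$ is fixed before $A$ is drawn.

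*Relaxed PGD* starts from any $x_0\in\mathcal K$ and iterates
$$z_t=x_t+\mu W(y-Ax_t),\qquad p_t=\mathcal P_{\mathcal K}(z_t),\qquad x_{t+1}=(1-\gamma)x_t+\gamma p_t ,\tag{2.1}$$
where $0<\gamma\le1$. An update of this form was used with learned projectors in [11]. We call the projections *$\zeta$-accurate* if $p_t$ is any point of $\mathcal K$ with $\|p_t-z_t\|^2\le\operatorname{dist}(z_t,\mathcal K)^2+\zeta$.

## 3. PGD with a Non-Convex Prior

We first show by example how plain PGD fails. We then prove that a long step combined with relaxation removes these failures.

### 3.1. Warm-Up: A Point and a Sphere

Let $e=0$ and let $\mathcal L$ be a subspace of dimension $d$. Let $\mathcal K$ consist of $x_*$ and all points $x_*+h$ with $h\in\mathcal L$ and $\|h\|=1$. Its width is at most $\sqrt d$.

Suppose that $h$ is a unit eigenvector of the compression of $\mu WA$ to $\mathcal L$, with eigenvalue $\lambda$. Started at $x_*+h$, iteration (1.2) stays there if $\lambda<1/2$. It alternates between $x_*\pm h$ if $\lambda>3/2$. Global convergence therefore requires all these eigenvalues to lie in $[1/2,3/2]$. Now let $A$ be a large Gaussian matrix.

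**Customary step-sizes.** Take $d=1$. For BP with $\mu=1$ we have $\lambda\approx m/n$, so PGD gets stuck when $m/n$ is below $1/2$. For LS with $\mu=\|A\|^{-2}$ we have $\lambda\approx m/(\sqrt m+\sqrt n)^2\le1/4$, so it gets stuck at every sampling ratio.

**Longer steps.** For large $d$, the extreme LS eigenvalues have ratio about $(\sqrt m+\sqrt d)^2/(\sqrt m-\sqrt d)^2$. This exceeds $3$ when $m/d<7+4\sqrt3\approx13.9$, and then no constant step-size works.

Long steps eliminate the false fixed points but create oscillations. Relaxation damps the oscillations.

### 3.2. General Analysis

The proofs for this section are in Appendix A.

**Theorem 3.1.** *Let $\mathcal K$ be closed, $x_*\in\mathcal K$, $\mu>0$, and let $WA$ be symmetric and positive semidefinite. Suppose that*
$$\max_{u\in\mathcal B}u^T(I-\mu WA)u\le\bar\rho<\tfrac12,\qquad \max_{u\in\mathcal B}u^TWAu\le\beta .\tag{3.1}$$
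*Set $\Delta=1-2\bar\rho$ and $\xi=\max_{u\in\mathcal B}u^TWe$. If $\gamma\mu\beta\le\Delta/4$, then relaxed PGD with $\zeta$-accurate projections satisfies*
$$\|x_t-x_*\|^2\le2\mu\beta(1-\gamma\Delta)^t\|x_0-x_*\|^2+\frac{8\mu^2\xi^2}{\Delta^2}+\frac{2\zeta}{\Delta}.$$

The first maximum in (3.1) is at most the quantity $\rho$ in (1.3). Unlike $\rho$, it can only decrease as $\mu$ grows. For LS and BP, compactness shows that it tends to $\max\{\|u\|^2:u\in\mathcal B\cap\ker A\}$. Suitable $\mu$ and $\gamma$ therefore exist whenever
$$\|u\|^2<\tfrac12\quad\text{for all }u\in\mathcal B\cap\ker A .\tag{3.2}$$
This is a null space property for arbitrary priors. The upper restricted eigenvalue $\beta$ affects the speed, but places no restriction on $A$. For convex $\mathcal K$, condition (3.2) reduces to the classical condition $\mathcal C\cap\ker A=\{0\}$.

The comparison made in [21] persists. Since $A^TA/\|A\|^2\preceq P_A$, BP with step $\mu$ admits every value of $\bar\rho$ that LS admits with step $\mu/\|A\|^2$.

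**Example.** Let $\mathcal K$ be the set of $s$-sparse vectors, and assume only that $\|h\|\le\|h\|_1/\sqrt{8s}$ on $\ker A$. Every $u\in\mathcal B$ has $\|u\|_1\le\sqrt{2s}$, so
$$\|Q_Au\|^2\le\Big(\tfrac12+\sqrt{\tfrac n{8s}}\,\|P_Au\|\Big)^2\le\tfrac38+\tfrac{3n}{8s}\|P_Au\|^2 .$$
Hence (3.1) holds for BP with $\mu=1+3n/(8s)$, $\bar\rho=3/8$ and $\beta=1$. Relaxed hard thresholding then converges at rate $1-\Omega(s/n)$, whatever the restricted isometry constants of $A$ are.

### 3.3. Random Measurements

**Theorem 3.2.** *Let $\mathcal K$ be closed, $x_*\in\mathcal K$ and $w(\mathcal K,x_*)\le w$, and let $A$ have a uniform null space. Let $\varepsilon\in(0,1)$ and $\nu\ge1$, and suppose that*
$$m\ge\frac{2(w+3\nu)^2}{1-\varepsilon}.$$
*Take $W=A^\dagger$, $\mu=40n/(\varepsilon m)$ and $\gamma=\varepsilon^2/4000$. With probability at least $1-7e^{-\nu^2/2}$, relaxed PGD with $\zeta$-accurate projections satisfies*
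$$\|x_t-x_*\|^2\le\frac C\varepsilon\Big(1-\frac{\varepsilon^3}{8000}\Big)^t\|x_0-x_*\|^2+\frac{C}{\varepsilon^4}\,\frac nm\,\|A^\dagger e\|^2+\frac{4\zeta}\varepsilon$$
*for all $x_0\in\mathcal K$, all $e$ and all $t$. Here $C$ is an absolute constant.*

We have not optimized the constants in $\mu$ and $\gamma$. The next section shows that the constant $2$ cannot be lowered.

## 4. The Exact Threshold Beyond PGD

In this section the measurements are noiseless and the projections are exact.

### 4.1. A Lower Bound for All Algorithms

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$ there are $c,w_0>0$ with the following property. Let $w_0\le w\le\sqrt n$ and $m\le(1-\varepsilon)m_\star$. Consider any projection algorithm that takes $m$ linear measurements, possibly chosen adaptively, and makes at most $e^{cw^2}$ queries. Then there are a finite set $\mathcal K$ of unit vectors, with a tie-breaking rule, and a signal $x_*\in\mathcal K$ with $w(\mathcal K,x_*)\le w$, for which the output $\hat x$ satisfies*
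$$\|\hat x-x_*\|^2\ge1-\frac mn-\frac\varepsilon5$$
*with probability at least $1-e^{-cw^2}$.*

A random matrix $A$ counts as part of the algorithm's randomness. For comparison, the estimate $A^\dagger y$, which ignores the prior, has mean squared error $1-m/n$ when the null space is uniform.

The hard prior is a random spherical code, as in Shannon [18]. The measurements allow the algorithm to find directions with correlation about $\sqrt{m/n}$ with $x_*$, and no more. Below $m_\star$, every such query is closer to some other codeword, and the answer reveals nothing new about $x_*$. The proof is in Appendix B.

### 4.2. An Algorithm That Attains the Bound

When $w^2$ is proportional to $n$, Theorems 3.2 and 4.1 leave a gap of $w^4/n$. To close it, we first turn the projection into a Lipschitz denoiser. For $0<k<1$, define
$$\phi_k(z)=\inf_X\Big\{\operatorname{Var}X+\frac1k\|\mathbb EX-z\|^2\Big\},\tag{4.1}$$
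where $X$ ranges over finitely supported random vectors in $\mathcal K$. Along any minimizing sequence, $\mathbb EX$ converges to the same point, which we denote by $\mathcal D_k(z)$.

This is the $Q$-aggregation estimator [7], with $\mathcal K$ as the dictionary. Its penalty is the quadratic envelope [5] of the indicator of $\mathcal K$. Lemma C.1 shows that $N+1$ projections give an approximation $\mathcal D_k^N(z)$ with error $O(N^{-1/2})\operatorname{dist}(z,\mathcal K)$.

Let $\alpha,\delta\in(0,1)$ satisfy $\alpha>2\delta-\delta^2$. We can then fix $b$ with $\sqrt{1-\alpha}<b<1-\delta$. For an integer $J$ and $1\le j\le J$, set
$$\sigma=\frac{\sqrt{1+2/b}}J,\qquad s_j=j\sigma,\qquad c_j=\frac{s_j}{\sqrt{b^{-2}+s_j^2}},\qquad k_j=\frac{b+\sigma\sum_{i<j}c_i}{1+b}.$$
All $k_j$ lie in $(0,1)$, because
$$\sigma\sum_{i<J}c_i<\int_0^{s_J}\frac{s\,ds}{\sqrt{b^{-2}+s^2}}=1 .\tag{4.2}$$

Given a target accuracy $\eta$, the algorithm starts from $f=0$ and repeats the following stage.

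1. **Back-project.** Compute $d=A^\dagger(y-Af)$, $r=f+d/\alpha$ and $\tau=\sqrt{1-\alpha}\,\|d\|/\alpha$. If $\tau$ is at most $\eta/2$ times its value in the first stage, return $f$.
2. **Add noise and denoise.** Draw a uniformly random unit vector $v$. For each $j\le J$, compute $z_j=r+\tau s_jv$ and $q_j=z_j-\mathcal D^N_{k_j}(z_j)$.
3. **Update.** Accept the first $j$ with $\langle q_j,v\rangle\ge c_j\|q_j\|+\sigma^2\tau$, and set
$$f\leftarrow z_j-\frac{\tau s_j}{\langle q_j,v\rangle}\,q_j .$$
If no index is accepted, return $f$.

The alternation between a rescaled back-projection and a decorrelated denoiser comes from orthogonal approximate message passing [13, 23]. The new ingredient is the path $(s_j,k_j)$. We show that for every prior of the given width, some denoiser along this path is good enough.

**Theorem 4.2.** *Let $\alpha,\delta\in(0,1)$ with $\alpha>2\delta-\delta^2$, and let $J$ be large enough in terms of $b$ and $\delta$. Fix $\eta\in(0,1)$. Let $n\to\infty$ with $m/n\to\alpha$, let $A$ have a uniform null space, and let $N\to\infty$ arbitrarily slowly. With probability tending to one, the algorithm stops after $O(\log(2/\eta))$ stages and returns $f$ with*
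$$\|f-x_*\|\le\eta\|x_*\|.$$
*The convergence is uniform over closed $\mathcal K$ and $x_*\in\mathcal K$ with $w(\mathcal K,x_*)^2\le\delta n$. Each stage uses one back-projection and $J(N+1)$ projections.*

The proof is in Appendix C.

### 4.3. The Threshold

**Corollary 4.3.** *Let $A$ be Gaussian, let $w\to\infty$ with $w^2/n\to\delta\in[0,1)$, and fix $\varepsilon\in(0,1)$.*

*(i) Suppose that $m\ge(1+\varepsilon)m_\star$. For every $\eta>0$ and every query budget tending to infinity, some projection algorithm achieves $\|\hat x-x_*\|\le\eta\|x_*\|$ with probability tending to one, uniformly over priors of width at most $w$.*

*(ii) Suppose that $m\le(1-\varepsilon)m_\star$. Every projection algorithm with at most $e^{cw^2}$ queries, where $c=c(\varepsilon)>0$, has $\|\hat x-x_*\|^2\ge\frac{4\varepsilon}5\|x_*\|^2$ with probability tending to one, on some prior of width at most $w$.*

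*Proof.* Part (ii) follows from Theorem 4.1, since $m_\star\le n$. For (i), keep only $\lfloor(1+\varepsilon')m_\star\rfloor$ rows, where $0<\varepsilon'\le\varepsilon$ and $(1+\varepsilon')(2\delta-\delta^2)<1$. If $\delta>0$, apply Theorem 4.2 with a slightly larger $\delta$. If $\delta=0$, apply Theorem 3.2 with margin $\varepsilon'/3$, $\nu=\sqrt w$ and $x_0=\mathcal P_{\mathcal K}(0)$, for which $\|x_0-x_*\|\le2\|x_*\|$. ∎

## 5. Conclusion

We identified $2w^2-w^4/n$ as the asymptotic worst-case number of noiseless measurements needed to recover a signal efficiently through projections onto an arbitrary prior of width $w$. So a penalty for non-convexity, as in [15, 21], is unavoidable, although the necessary penalty is much smaller than the one paid by plain PGD. When $w^2=o(n)$, the BP iteration becomes optimal once its step is lengthened and its update is relaxed.

Two questions remain open. One is whether a single-loop iteration with a global linear rate can reach (1.4) in the proportional regime. The other is the best noise sensitivity that can be attained near the threshold.

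## Appendix A. Proofs for Section 3

### A.1. Proof of Theorem 3.1

Write $M=I-\mu WA$, $u_t=x_t-x_*$ and $h_t=p_t-x_*\in\mathcal C$, so that $u_{t+1}=(1-\gamma)u_t+\gamma h_t$. Define
$$S_0=\|u_0\|^2,\qquad S_{t+1}=(1-\gamma)S_t+\gamma\|h_t\|^2,\qquad R_t=u_t^TMu_t .$$
The vector $u_t$ is a convex combination of elements of $\mathcal C$, and $S_t$ is the same combination of their squared norms. Since $0\in\mathcal B$, Jensen's inequality gives $u_t\in\sqrt{S_t}\,\mathcal B$. Therefore $\|u_t\|^2\le S_t$ and $R_t\le\bar\rho S_t$, where $\bar\rho\ge0$. The potential $V_t=(\frac12+\bar\rho)S_t-R_t$ thus satisfies
$$\|u_t\|^2\le S_t\le2V_t,\qquad R_t\le2\bar\rho V_t,\qquad V_0\le\mu\beta\|u_0\|^2 .\tag{A.1}$$

We have $z_t-x_*=Mu_t+\mu We$ and $\|p_t-z_t\|^2\le\|x_*-z_t\|^2+\zeta$. Expanding the squares gives
$$\|h_t\|^2\le2h_t^TMu_t+2\mu\xi\|h_t\|+\zeta .$$
With $E=4\mu^2\xi^2/\Delta+\zeta$, it follows that $2h_t^TMu_t\ge(1-\Delta/4)\|h_t\|^2-E$. Also, $h_t^TMh_t\ge(1-\mu\beta)\|h_t\|^2$. Using $\gamma\mu\beta\le\Delta/4$, we obtain
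$$\begin{aligned}R_{t+1}&=(1-\gamma)^2R_t+2\gamma(1-\gamma)h_t^TMu_t+\gamma^2h_t^TMh_t\\&\ge(1-\gamma)^2R_t+\gamma(1-\Delta/2)\|h_t\|^2-\gamma E .\end{aligned}$$
Since $1-\Delta/2=\frac12+\bar\rho$, the terms in $\|h_t\|^2$ cancel in $V_{t+1}$. Hence, by (A.1),
$$V_{t+1}\le(1-\gamma)(V_t+\gamma R_t)+\gamma E\le(1-\gamma\Delta)V_t+\gamma E .$$
So $V_t\le(1-\gamma\Delta)^tV_0+E/\Delta$, and (A.1) completes the proof. ∎

### A.2. Proof of Theorem 3.2

For BP, condition (3.1) depends only on $\ker A$. We may therefore take $\ker A=\ker G$, where $G\in\mathbb R^{m\times n}$ is standard Gaussian.

We use Gordon's min–max inequality in the form given in [20]. Let $g\in\mathbb R^m$ and $h\in\mathbb R^n$ be independent standard Gaussian vectors. For compact $\mathcal B$, continuous $\psi$ and $a\in\mathbb R$,
$$\mathbb P\Big(\min_{u\in\mathcal B}\{\|Gu\|+\psi(u)\}<a\Big)\le2\,\mathbb P\Big(\min_{u\in\mathcal B}\{\|g\|\|u\|+\langle h,u\rangle+\psi(u)\}\le a\Big).$$
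Take $\psi(u)=-(\sqrt m-2\nu)\|u\|$ and $a=-(w+\nu)$. By Gaussian concentration and $\mathbb E\|g\|\ge\sqrt m-1$, with probability at least $1-4e^{-\nu^2/2}$,
$$\|Gu\|\ge(\sqrt m-2\nu)\|u\|-(w+\nu)\quad\text{for all }u\in\mathcal B .\tag{A.2}$$
Each of the following standard bounds [9, 10] fails with probability at most $e^{-\nu^2/2}$:
$$\max_{u\in\mathcal B}\|Gu\|\le\sqrt m+w+\nu,\qquad\|G\|\le\sqrt n+\sqrt m+\nu,\qquad s_{\min}(G)\ge\sqrt n-\sqrt m-\nu .\tag{A.3}$$
Here $s_{\min}$ denotes the $m$th singular value. Assume that (A.2) and (A.3) hold.

Let $\theta=\sqrt{(1-\varepsilon)/2}$. The hypothesis reads $w+3\nu\le\theta\sqrt m$. It implies $\nu\le0.24\sqrt m$ and $w+\nu\le\theta(\sqrt m-2\nu)$. Hence, on $\mathcal B$,
$$\|P_Au\|^2\ge\frac{\|Gu\|^2}{\|G\|^2}\ge\Big(\frac{0.52}{2.24}\Big)^2\frac mn(\|u\|-\theta)_+^2\ge\frac m{20n}(\|u\|-\theta)_+^2 .$$
Consequently,
$$\|u\|^2-\mu\|P_Au\|^2\le\max_{r\ge0}\Big\{r^2-\frac2\varepsilon(r-\theta)_+^2\Big\}=\frac{1-\varepsilon}{2-\varepsilon}\le\frac12-\frac\varepsilon4 ,$$
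so we may take $\Delta=\varepsilon/2$.

Next, let $\lambda=(1+1/\sqrt2)\sqrt{m/n}$. If $\lambda\le1/2$, then (A.3) gives $\|P_Au\|\le\|Gu\|/s_{\min}(G)\le\lambda/(1-\lambda)\le2\lambda$ on $\mathcal B$. Otherwise $\|P_Au\|\le1\le2\lambda$. So we may take $\beta=12m/n$.

Then $\mu\beta=480/\varepsilon$ and $\gamma\mu\beta\le\Delta/4$. Finally, $\xi\le\sqrt\beta\,\|A^\dagger e\|$, because $A^\dagger e$ lies in the row space of $A$. Theorem 3.1 now gives the claim. ∎

## Appendix B. Proof of Theorem 4.1

Below, $c_1,c_2,C_1$ are positive constants that depend only on $\varepsilon$, and $w_0$ is large. Note that $w^2\le m_\star\le\min(2w^2,n)$.

We use two facts about a uniformly random unit vector in $\mathbb R^n$.

- **(F1)** Its projection onto a fixed plane has squared norm at least $a$ with probability $H(a)=(1-a)^{(n-2)/2}$. The direction of the projection is uniform and independent of its norm.
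- **(F2)** For $l'>l$, its first $l$ coordinates have squared norm at least $l'/n$ with probability at most $\exp(-(\sqrt{l'}-\sqrt l)^2/2)$. This follows from the bound $\exp(-\frac l2(\lambda-1-\log\lambda))$ of [8, Lemma 2.2], where $\lambda=l'/l$.

**Construction.** Let $a_i=(1-i\varepsilon/5)m_\star/n$ for $1\le i\le4$, and let $\Lambda=e^{\varepsilon w^2/20}$. Since $(1-a_i)/(1-a_{i+1})\le e^{-\varepsilon m_\star/(5n)}$, we have $H(a_i)\le H(a_{i+1})/\Lambda$. The number $L=\lceil1/H(a_2)\rceil$ therefore satisfies
$$L\,H(a_1)\le2/\Lambda,\qquad L\,H(a_3)\ge\Lambda,\qquad\log L\le C_1w^2 .\tag{B.1}$$
The last bound uses $1-a_2\ge2\varepsilon/5$.

Draw independent uniform unit vectors $d_1,\dots,d_L,x_*$. Set $\mathcal K_0=\{d_1,\dots,d_L\}$ and $\mathcal K=\mathcal K_0\cup\{x_*\}$. Break ties by index, with $x_*$ last.

**Step 1: the width is at most $w$.** Let $g$ be an independent standard Gaussian vector, and write $g=g_1x_*+g_\perp$ with $g_\perp\perp x_*$. Let $\mathcal E$ be the event that every $d_i$ has squared projection at most $a_1$ onto $\operatorname{span}(x_*,g)$. By (F1) and (B.1), $\mathbb P(\mathcal E^c)\le2/\Lambda$.

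Put $\delta_1=1-\sqrt{1-a_1}$. For $t=\langle d_i,x_*\rangle$, on $\mathcal E$ we have
$$\frac{\langle d_i,g_\perp\rangle^2}{\|g_\perp\|^2}\le a_1-t^2=2\delta_1(1-t)-(t-\delta_1)^2\le\delta_1\|d_i-x_*\|^2 .$$
Thus $\omega(g):=\max_{u\in\mathcal B}\langle g,u\rangle\le|g_1|+\sqrt{\delta_1}\|g\|$ on $\mathcal E$.

By Markov's inequality, with probability at least $1-8/\Lambda$ over $(\mathcal K_0,x_*)$, the conditional probability of $\mathcal E$ is at least $3/4$. The event $\{|g_1|\le2,\ \|g\|\le\sqrt n+3\}$ has probability above $0.9$. So the median of $\omega$ is at most $\sqrt{\delta_1n}+5$.

Since $\omega$ is $1$-Lipschitz, its variance is at most $1$, and its mean exceeds its median by at most $1$. Convexity of $a\mapsto1-\sqrt{1-a}$ gives $\delta_1n\le(1-\varepsilon/5)w^2$. Hence $w(\mathcal K,x_*)\le w$ for large $w_0$.

In Steps 2 and 3, we fix the algorithm's random seed and consider an auxiliary run. In this run the measurements are taken of $x_*$, but the queries are answered by $\mathcal P_{\mathcal K_0}$. Let $Q\le e^{cw^2}\le\Lambda^{1/2}$ bound the number of queries.

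**Step 2: every query correlates with a point of $\mathcal K_0$.** For fixed $z\ne0$, (F1) gives
$$\mathbb P\big(\langle d_i,z\rangle>\sqrt{a_4}\|z\|\big)\ge H(a_3)\frac{\arccos\sqrt{a_4/a_3}}\pi\ge c_1\frac\Lambda L .$$
Condition on $x_*$, and fix a sequence of fewer than $Q$ indices. Feed the corresponding points $d_i$ to the algorithm as its first answers, defining its behavior arbitrarily on inconsistent answers. Its next query is then independent of the remaining points, of which there are at least $L/2$.

There are at most $L^Q$ such sequences. So, except with probability $L^Qe^{-c_1\Lambda/2}\le1/\Lambda$, every nonzero query $z$ of the auxiliary run satisfies
$$\max_i\langle d_i,z\rangle>\sqrt{a_4}\,\|z\| .\tag{B.2}$$

**Step 3: no query correlates more with $x_*$.** Now condition on $\mathcal K_0$. By orthogonalizing and padding, we may assume that exactly $m$ orthonormal measurement vectors are used.

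Any given query, and also the output, is a function of the measured values. It lies in the span of the measurement vectors and one further orthonormal vector, which is determined by those values. By rotation invariance, the coordinates of $x_*$ in this adaptively chosen system have the law of its first $m+1$ coordinates.

Apply (F2) with $l=m+1$ and $l'=m+\varepsilon m_\star/5\le a_4n$. Except with probability $(Q+1)e^{-c_2w^2}$, every query $z$, and the output $z=\hat x$, satisfies
$$\langle x_*,z\rangle^2\le\frac{l'}n\|z\|^2 .\tag{B.3}$$

**Step 4: conclusion.** All points of $\mathcal K$ have unit norm. So (B.2) and (B.3) imply $\mathcal P_{\mathcal K}(z)=\mathcal P_{\mathcal K_0}(z)$ for every nonzero query, and the tie-breaking rule gives the same at $z=0$. The true run therefore coincides with the auxiliary run, and (B.3) gives
$$\|\hat x-x_*\|^2\ge1-\frac{l'}n\ge1-\frac mn-\frac\varepsilon5 .$$
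For small $c$ and large $w_0$, this bound and the width bound hold jointly with probability at least $1-e^{-cw^2}$. Averaging yields a fixed pair $(\mathcal K,x_*)$ with the required properties. ∎

## Appendix C. Proof of Theorem 4.2

### C.1. The Denoiser

Let $F$ be the lower semicontinuous hull of $x\mapsto\inf\{\mathbb E\|X\|^2:\mathbb EX=x\}$, with $X$ as in (4.1). The function $F$ is convex. It satisfies $F(x)\ge\|x\|^2$, with equality on $\mathcal K$. We have
$$\phi_k(z)=\min_x\Big\{F(x)-\|x\|^2+\frac1k\|x-z\|^2\Big\}.\tag{C.1}$$
The objective in (C.1) is a convex function plus $(1/k-1)\|x\|^2$. It therefore has a unique minimizer $\mathcal D_k(z)$, and its value at any $x$ is at least
$$\phi_k(z)+(1/k-1)\|x-\mathcal D_k(z)\|^2 .\tag{C.2}$$

**Lemma C.1.** *Let $0<k<1$.*

*(a) The map $\mathcal D_k$ is $(1-k)^{-1}$-Lipschitz, and $\|z-\mathcal D_k(z)\|\le\|z-x_*\|$.*

*(b) $\operatorname{dist}(z,\mathcal K)^2\le\phi_k(z)\le\frac1k\|z-x_*\|^2-(\frac1k-1)\|\mathcal D_k(z)-x_*\|^2$.*

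*(c) For $N\ge1$, one can compute with $N+1$ projections a point $\mathcal D_k^N(z)$ within distance $4\operatorname{dist}(z,\mathcal K)/(k\sqrt N)$ of $\mathcal D_k(z)$.*

*Proof.* (a) The optimality condition is $2z/k\in\partial F(x)+2(1/k-1)x$. Monotonicity of $\partial F$ gives the Lipschitz bound. Moreover, $\|z-\mathcal D_k(z)\|^2\le k\phi_k(z)\le\|z-x_*\|^2$.

(b) The upper bound is (C.2) at $x=x_*$. The lower bound holds because the objective in (4.1) equals
$$\Psi=\mathbb E\|X-z\|^2+(1/k-1)\|\mathbb EX-z\|^2 .$$

(c) The function $\Psi$ is convex in the law of $X$. We minimize it by the Frank–Wolfe method, as in [7]. Let $D=\operatorname{dist}(z,\mathcal K)$, and start from the point mass at $\mathcal P_{\mathcal K}(z)$.

If the current mean is $x$, the linearization of $\Psi$ is minimized by the point mass at $p=\mathcal P_{\mathcal K}(x+(z-x)/k)$. Mixing it in with weight $\gamma$ gives
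$$\Psi_{\rm new}-\phi_k(z)\le(1-\gamma)(\Psi-\phi_k(z))+\gamma^2(1/k-1)\|p-x\|^2 .$$
Choose $\gamma\in[0,1]$ by exact line search. Then $\Psi\le D^2/k$ throughout, so $\|x-z\|\le D$. The query point is within $D/k$ of both $x$ and $\mathcal K$, so $\|p-x\|\le2D/k$.

Comparing with the weights $\gamma=2/(i+2)$, $i=0,1,\dots$, induction gives $\Psi-\phi_k(z)\le16(1/k-1)D^2/(k^2(N+2))$ after $N$ steps. Now apply (C.2) to the current mean. ∎

### C.2. Analysis of the Stages

Fix any sequence of admissible pairs $(\mathcal K,x_*)$. The case $x_*=0$ is trivial, so by scaling we assume $\|x_*\|=1$. Set
$$\chi=(b^{-2}-1)\frac{1-\alpha}\alpha<1,$$
and fix $T=O(\log(2/\eta))$ with $\chi^{T-1}\le\eta^2/8$. The symbol $o(1)$ denotes a scalar or vector that tends to zero in probability, with $J$ and $T$ fixed.

Let $\Gamma$ be the matrix with $2T$ independent columns $g_1,g_1',\dots,g_T,g_T'\sim\mathcal N(0,I_n/n)$. Then $\Gamma^T\Gamma=I+o(1)$.

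**Lemma C.2.** *Fix $C>1$. Uniformly over $a\in\mathbb R^{2T}$ with $1/C\le\|a\|\le C$:*

*(a) $\operatorname{dist}(x_*+\Gamma a,\mathcal K)^2\ge(1-\delta)\|a\|^2-o(1)$.*

*(b) For each $j\le J$, the vector $\Gamma^T(\mathcal D_{k_j}(x_*+\Gamma a)-x_*)$ is within $o(1)$ of the line $\mathbb Ra$.*

*Proof.* Fix $a$ first. Gaussian concentration gives $\omega:=\max_{u\in\mathcal B}\langle\Gamma a,u\rangle\le\sqrt\delta\|a\|+o(1)$. For $h\in\mathcal K-x_*$,
$$\|\Gamma a-h\|^2\ge\|\Gamma a\|^2-2\omega\|h\|+\|h\|^2\ge\|\Gamma a\|^2-\omega^2,$$
which proves (a).

For a unit vector $a'\perp a$, the vector $\Gamma a'\sim\mathcal N(0,I_n/n)$ is independent of $\Gamma a$. Also, $\mathcal D_{k_j}(x_*+\Gamma a)-x_*$ has norm at most $2\|\Gamma a\|$ by Lemma C.1(a). Their inner product is therefore $o(1)$, which proves (b).

On the event $\|\Gamma\|\le2$, the quantities in (a) and (b) are Lipschitz in $a$ on the given range, with constants independent of $n$. A finite net gives uniformity. ∎

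Let $u_t=f-x_*$ at the start of stage $t$. We prove by induction that, until the stopping test in the back-projection step is met,
$$\|u_t\|^2\le\chi^{t-1}+o(1),\qquad\langle u_t,g_i\rangle=o(1)\quad\text{for }i<t .\tag{C.3}$$
This holds for $t=1$.

**Step 1: back-projection produces Gaussian noise.** The algorithm uses $A$ only through the vectors $d=-P_Au_t$. We reveal $P_A$ gradually, following the conditioning method of [16, 19].

Before stage $t$, suppose that $P_A$ is known on an invariant subspace $\mathcal V$ with orthonormal basis $e_1,e_1',\dots,e_{t-1},e_{t-1}'$. Suppose also that, given the past, $P_A$ is a uniformly random projection of rank $m-t+1$ on $\mathcal V^\perp$. Choose a unit vector $e_t\perp\mathcal V$, determined by the past, with $u_t\in\mathcal V+\mathbb Re_t$. By rotation invariance,
$$P_Ae_t=\alpha_te_t-\sqrt{\alpha_t(1-\alpha_t)}\,e_t',$$
where $\alpha_t=\alpha+o(1)$ is a Beta variable, and $e_t'$ is an independent uniform unit vector orthogonal to $\mathcal V$ and $e_t$. The enlarged span is again invariant, and $P_A$ is again uniform on its complement.

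We generate $e_t'$ by projecting and normalizing the fresh vector $g_t$, so $e_t'=g_t+o(1)$. For the injected noise we take $v=g_t'/\|g_t'\|$.

By (C.3), $u_t=\sum_{i\le t}\langle u_t,e_i\rangle e_i+o(1)$. Hence
$$r-x_*=\Big(I-\frac{P_A}\alpha\Big)u_t=\sqrt{\frac{1-\alpha}\alpha}\sum_{i\le t}\langle u_t,e_i\rangle g_i+o(1).$$
Similarly, $\|P_Au_t\|^2=\alpha\|u_t\|^2+o(1)$, so
$$\tau^2=\frac{1-\alpha}\alpha\|u_t\|^2+o(1).\tag{C.4}$$

If the stopping test is not met, then $\tau$ is bounded above and away from zero with probability tending to one. For each $j$ we can write $z_j-x_*=\Gamma a+o(1)$, where $\|a\|^2=\tau^2(1+s_j^2)+o(1)$ and the coefficient of $g_t'$ is $\tau s_j$. The vector $a$ is random, which the uniformity in Lemma C.2 allows.

By Lemma C.1(c), $q_j=z_j-\mathcal D_{k_j}(z_j)+o(1)$. Lemmas C.1(a) and C.2(b) then give $\Gamma^Tq_j=\theta a+o(1)$ for a bounded random scalar $\theta$. In particular,
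$$\langle q_j,v\rangle=\theta\tau s_j+o(1),\qquad\langle q_j,z_j-x_*\rangle=\frac{\tau(1+s_j^2)}{s_j}\langle q_j,v\rangle+o(1).\tag{C.5}$$

**Step 2: an accepted index reduces the error.** Suppose that $j$ is accepted, and let $\lambda=\tau s_j/\langle q_j,v\rangle$. The acceptance test gives $0<\lambda\le s_j/\sigma^2$ and $\lambda\|q_j\|\le\tau s_j/c_j$. By (C.5), $\lambda\theta=1+o(1)$. So the new error $u_{t+1}=(z_j-x_*)-\lambda q_j$ satisfies $\Gamma^Tu_{t+1}=o(1)$.

In particular, $\langle u_{t+1},z_j-x_*\rangle=o(1)$, and therefore
$$\begin{aligned}\|u_{t+1}\|^2&=\lambda^2\|q_j\|^2-\|z_j-x_*\|^2+o(1)\\&\le\tau^2\Big(\frac{s_j^2}{c_j^2}-1-s_j^2\Big)+o(1)=\tau^2(b^{-2}-1)+o(1).\end{aligned}$$
Together with (C.4), this gives (C.3) for $t+1$.

**Step 3: some index is accepted.** We follow $\phi_{k_j}(z_j)$ along the path. The computation is a discrete version of the Hamilton–Jacobi argument used for transport inequalities [4].

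Measure lengths in units of $\tau$. Constants in $O(\cdot)$ now depend only on $b$. Suppose that no index is accepted, so that
$$\langle q_j,v\rangle<c_j\|q_j\|+\sigma^2\quad\text{for all }j\le J .\tag{C.6}$$

At the start of the path, $s_1=\sigma$ and $c_1\le b\sigma$. By (C.5) and (C.6),
$$\begin{aligned}\|\mathcal D_{k_1}(z_1)-x_*\|^2&=\|(z_1-x_*)-q_1\|^2+o(1)\\&\ge1-2(1+\sigma^2)(b\|q_1\|+\sigma)+\|q_1\|^2-o(1)\\&\ge1-b^2-O(\sigma)-o(1).\end{aligned}$$
Since $1/k_1=1+1/b$, Lemma C.1(b) gives
$$\phi_{k_1}(z_1)\le\frac{1+b}b-\frac{1-b^2}b+O(\sigma)+o(1)=1+b+O(\sigma)+o(1).$$

To pass from $j$ to $j+1$, use $\mathcal D_{k_j}(z_j)$ as a trial point in (C.1). With (C.6), this yields
$$\begin{aligned}\phi_{k_{j+1}}(z_{j+1})-\phi_{k_j}(z_j)&\le\frac{\|q_j+\sigma v\|^2}{k_{j+1}}-\frac{\|q_j\|^2}{k_j}+o(1)\\&\le2\sigma c_j\frac{\|q_j\|}{k_{j+1}}-(k_{j+1}-k_j)\frac{\|q_j\|^2}{k_{j+1}^2}+O(\sigma^2)+o(1)\\&\le\frac{\sigma^2c_j^2}{k_{j+1}-k_j}+O(\sigma^2)+o(1).\end{aligned}$$
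The leading term equals $(1+b)\sigma c_j$. Summing over $j<J$, and using (4.2) and $J\sigma=O(1)$, we get
$$\phi_{k_J}(z_J)\le2(1+b)+O(\sigma)+o(1).$$

At the end of the path, $1+s_J^2=2(1+b)/b$. Lemmas C.1(b) and C.2(a) give
$$\phi_{k_J}(z_J)\ge\operatorname{dist}(z_J,\mathcal K)^2\ge\frac{1-\delta}b\cdot2(1+b)-o(1).$$
Since $b<1-\delta$, the last two bounds are incompatible once $J$ is large enough in terms of $b$ and $\delta$. Hence some index is accepted with probability tending to one. This completes the induction.

**Step 4: stopping.** By (C.4), the ratio of $\tau$ to its first value is $\|u_t\|+o(1)$. By (C.3) and the choice of $T$, the stopping test is met by stage $T$ with probability tending to one. When it is met, $\|u_t\|\le\eta/2+o(1)$. The sequence of priors was arbitrary, so the convergence is uniform. ∎
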